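# High-Dimensional Graph Convolutional Logistic Regression: Minimax Rates and a Square-Root-of-Degree Threshold for the Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional logistic regression predicts the label of a node from the aggregated features of its neighbors. For an Erdős–Rényi graph with edge probability $p$, Chen et al. (2024) bounded the squared error of the $\ell_1$-penalized estimator by $c\,s\log d/n$. Their theorem needs $np\gg\log n$, $p\log d\to0$ and $s\log^2d\ll np\log(1/p)$, and its constant grows exponentially in the signal strength $B\asymp\|\beta^*\|_2$. For bounded $B$, we show that the same estimator attains the minimax rate $k/n$, where $k=s\log(ed/s)$, as soon as $n\gtrsim k$. This holds from bounded average degree to constant density, and for block and graphon models. We then determine the role of $B$. For every well-conditioned sub-Gaussian feature law and every $1\le B\le\sqrt{np}$, the minimax squared error for the direction of $\beta^*$ is $k/(Bn)$ when $n\gtrsim Bk$, and convex programming attains it. Above $\sqrt{np}$, the worst-case error acquires a factor $\exp\{\Theta(B/\sqrt{np})\}$, at least up to $B=(np)^{3/2}$. For Erdős–Rényi graphs we also obtain the Euclidean minimax rate $(Bk+B^3)/n$ under stronger conditions.

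## 1 Introduction

Citation, social and biological networks usually come with many features per node, and a basic task is to predict a class label for each node. Graph convolutional networks do this by mixing the features of adjacent nodes [15], and they remain competitive when their hidden nonlinearities are removed [28]. Chen et al. [7] turned this simplified architecture into a statistical model, graph convolutional regression (GCR), which is a sparse logistic regression on aggregated features. Nodes share neighbors, so the rows of its design matrix are dependent.

The main theorem of [7] concerns one layer, two classes, sub-Gaussian features and an Erdős–Rényi (ER) graph. It bounds the squared error of the Lasso by $c\,s\log d/n$ and leaves three questions open.

First, it requires $np/\log n\to\infty$ and $p\log d\to0$. This excludes dense graphs and graphs of bounded average degree, although the citation networks studied in [7] have average degree close to three. Block models and graphons are left there as an open problem. Second, it requires $s\log^2d=o\{np\log(1/p)\}$, so the admissible sparsity is limited by the degree rather than by the number of nodes. Third, its constant is exponential in $\|\beta^*\|_2$. If the nonzero coefficients have a fixed size, then $\|\beta^*\|_2\asymp\sqrt s$ and this constant overwhelms the rate.

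We address all three questions. For bounded signals, the degree has no effect on the rate or on the sample size. What it determines is the largest signal strength that can be handled without an exponential loss. Our contributions are as follows.

1. For bounded signals, the estimator of [7] attains the optimal rate at the optimal sample size, on inhomogeneous random graphs with $np\ge1$ (Theorem 4.1).
2. A scale-free version of it attains the optimal dependence on the signal strength $B$ for the direction of $\beta^*$, for all $B\le\sqrt{np}$ (Theorem 4.2). The features need no density and no margin condition, and they may be binary.
3. On ER graphs it also attains the Euclidean rate $(Bk+B^3)/n$ (Theorem 4.3).
4. Lower bounds match these rates for each admissible feature law, and show that the threshold $\sqrt{np}$ cannot be raised (Theorem 4.4).

## 2 Graph Convolutional Regression Model

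### 2.1 Related Work: Network Dependence and Signal Strength

Wang et al. [27] study a linear counterpart of GCR on ER graphs. Kasiviswanathan and Rudelson [14] derive restricted eigenvalue bounds for products of fixed and sub-Gaussian matrices. These results concern quadratic losses. The curvature of the logistic loss comes from the nodes near the decision boundary, and this set depends on the features. Mukherjee et al. [21] treat a different kind of network dependence, in which the labels interact through an Ising model.

For independent Gaussian rows, the role of the signal strength was studied by Hsu and Mazumdar [13] and by Kuchelmeister and van de Geer [16]. Matsumoto and Mazumdar [19] estimate a sparse direction efficiently and optimally up to logarithms. Chen and Mazumdar [8] treat the minimax Euclidean error by separating direction from norm. The powers of $B$ in our rates are those of this independent Gaussian theory.

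The work closest to ours in technique is that of Chardon, Lerasle and Mourtada [6], on the unpenalized estimator with independent rows. We take from it the anisotropic error norm and the idea of a two-dimensional margin condition. They show that independent coordinates satisfy this condition when the coefficient vector is diffuse, up to $B\asymp\sqrt d$ at best. In our setting the averaging is over neighbors, so it applies to every direction, including a coordinate vector. The same averaging makes the rows dependent.

We also use Mendelson's small-ball method [20], and the observation of Bellec, Lecué and Tsybakov [3] that the Lasso can be tuned at level $\sqrt{\log(ed/s)/n}$. See [1, 2] for the rate $s\log(ed/s)/n$ in logistic regression without a network.

### 2.2 High-Dimensional Graph Convolutional Logistic Regression Model

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix, and let $X\in\mathbb R^{n\times d}$ have rows $X_j^\top$. Put $\Delta=np$. As in the theory of [7], the aggregated features are the rows $Z_i^\top$ of $Z=AX/\sqrt\Delta$. Given $(A,X)$, the labels $Y_i\in\{0,1\}$ are independent, with
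$$
\mathbb P(Y_i=1\mid A,X)=\psi'(Z_i^\top\beta^*),\qquad \psi(x)=\log(1+e^x).
$$
For $1\le s\le d$ and $B\ge1$, define
$$
k=s\log(ed/s),\qquad w=\max\{B^{-1},\Delta^{-1/2}\},\qquad
\Theta(s,B)=\{\beta:\|\beta\|_0\le s,\ B/2\le\|\beta\|_2\le B\}.
$$
The direction $\theta=\beta^*/\|\beta^*\|_2$ determines the Bayes classifier.

**Parameter estimation.** The estimator of [7] is
$$
\hat\beta_{\rm L}\in\arg\min_\beta\{L(\beta)+\lambda\|\beta\|_1\},\qquad
L(\beta)=\frac1n\sum_{i=1}^n\{\psi(Z_i^\top\beta)-Y_iZ_i^\top\beta\}.\tag{1}
$$

## 3 Scale-Free Estimation

When $B$ is large, $L$ is nearly flat along the ray through $\beta^*$, and the penalty in (1) pushes the estimate along that ray. We therefore use a penalty that is constant on rays. Write
$$
\|v\|_\sharp=\max\{\|v\|_2,\ \|v\|_1/\sqrt s\},
$$
and let $b_0,B_0,C_\mu$ be large constants. If $1/w<B_0$, set $\hat\beta=\hat\beta_{\rm L}$ with $\lambda=C_\mu\sqrt{k/(sn)}$. Otherwise carry out the following three steps.

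**Pilot direction.** Let $\tilde\beta$ minimize $L$ over $\|\beta\|_\sharp\le b_0$. Set $\tilde\theta=\tilde\beta/\|\tilde\beta\|_2$, or any unit vector if $\tilde\beta=0$.

**Scale-free penalization.** With $\mu=C_\mu B\sqrt{kw/(sn)}$, let $\check\beta$ minimize
$$
Q(\beta)=L(\beta)+\mu\frac{\|\beta\|_1}{\tilde\theta^\top\beta}
\quad\text{subject to}\quad
\tilde\theta^\top\beta\in\{jB/n:\ j\in\mathbb N,\ n/5\le j\le n\}.\tag{2}
$$

**Rescaling.** Let $\hat t$ minimize $L(t\check\beta)$ over $t\in[1/2,2]$, and set $\hat\beta=\hat t\check\beta$.

For each $j$, problem (2) is a Lasso with one linear constraint, so the method solves at most $n+2$ convex programs. Its ingredients have precedents in scale-invariant sparsity penalties [10], linear normalization in one-bit compressed sensing [23], and temperature scaling [12].

## 4 Theoretical Properties

**Assumption 1 (Features).** The $X_j$ are i.i.d., $\mathbb E e^{u^\top X_j}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$, and $\lambda_{\min}(\operatorname{Cov}X_j)\ge\kappa_l>0$.

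**Assumption 2 (Network).** The matrix $A$ is independent of $X$. Its entries $A_{ij}\sim\mathrm{Ber}(P_{ij})$ are independent, or independent up to symmetry. For some $p\in[1/n,1]$ and some constant $\rho$,
$$
P_{ij}\le\rho p\quad(i\ne j),\qquad \sum_{j\ne i}P_{ij}(1-P_{ij})\ge np/\rho\quad\text{for every }i.
$$

Assumption 1 is the feature assumption of [7]. Assumption 2 leaves the probabilities $P_{ii}$ free, so self-loops are optional. It covers ER graphs with $p\ge1/n$ bounded away from one. It also covers block and graphon models $P_{ij}=pW(x_i,x_j)\le1/2$ with $W$ bounded and expected degrees at least a constant times $np$, conditionally on the latent positions.

Fix $\epsilon\in(0,1)$. The constants $c,C$ may change from line to line. They, and the tuning constants, depend only on $(\sigma,\kappa_l,\rho,\epsilon)$. Put
$$
\Gamma=\exp\{C(1+B/\sqrt{np})\},\qquad \alpha_n=p^2+e^{-k}+B/n .
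$$
The factor $\Gamma$ is bounded when $B\le\sqrt{np}$, and $e^{-k}\le1/d$.

**Theorem 4.1 (The Lasso).** *Let Assumptions 1 and 2 hold, with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le B$. If $\lambda\ge C\sqrt{\log(ed/s)/n}$ and $\Gamma B^4s\lambda^2\le1$, then with probability at least $1-\epsilon\alpha_n$,*
$$
\|\hat\beta_{\rm L}-\beta^*\|_2^2\le\Gamma B^6s\lambda^2 .
$$
*In particular, for bounded $B$ and $n\ge Ck$, the smallest admissible $\lambda$ gives squared error at most $Cs\log(ed/s)/n$.*

The assumptions of [7] imply $p\to0$ and $s\log d/n\to0$. Theorem 4.1 therefore contains their conclusion as $d\to\infty$, with $\|\beta^*\|_2$ bounded as their constant requires. The gain can be large. If $np=\log^2n$ and $d=n^2$, their condition is $s=o(\log n)$, while ours is $s\le cn/\log n$.

**Theorem 4.2 (Signal strength).** *Let Assumptions 1 and 2 hold, with $\beta^*\in\Theta(s,B)$ and $n\ge\Gamma Bk$. With probability at least $1-\epsilon\alpha_n$,*
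$$
\Big\|\frac{\hat\beta}{\|\hat\beta\|_2}-\theta\Big\|_2^2\le\Gamma\frac{k}{Bn},
\qquad
\|\hat\beta-\beta^*\|_2^2\le\Gamma\frac{B^3k}{n}.
$$
*On the same event, the Kullback–Leibler divergence between the true and fitted label distributions, averaged over nodes, is at most $\Gamma k/n$.*

**Theorem 4.3 (Euclidean error).** *In the setting of Theorem 4.2, suppose that $P_{ij}=p$ for $i\ne j$ and that $B\log B\le c\sqrt{np}$. With probability at least $1-\epsilon$,*
$$
\|\hat\beta-\beta^*\|_2^2\le C\Big\{\frac{Bk+B^3}{n}+\frac{B^4k^2\log^2(n/k)}{n^2}\Big\}.
$$
*This is at most $C(Bk+B^3)/n$ when $n\ge CB^3k\log^2(eB)$.*

**Theorem 4.4 (Lower bounds).** *Let $s\ge2$ and $n\ge C$. Consider either of the following settings.*

*(a) Fix any model satisfying Assumptions 1 and 2, let $B\le\sqrt{np}$, and put $H=1$.*

*(b) Take an ER graph with $1/n\le p\le1/2$, let $B\le(np)^{3/2}$, and put $H=e^{cB/\sqrt{np}}$. Take the feature law with independent two-valued coordinates given in Appendix B.4, which has $\sigma=1$ and $\kappa_l=3/4$.*

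*Then, with infima over all estimators based on $(A,X,Y)$,*
$$
\inf_{\bar\theta}\sup_{\beta^*\in\Theta(s,B)}\mathbb P\Big(\|\bar\theta-\theta\|_2^2\ge c\min\Big\{\frac1{B^2},\,H\frac{k}{Bn}\Big\}\Big)\ge\frac14,
$$
$$
\inf_{\bar\beta}\sup_{\beta^*\in\Theta(s,B)}\mathbb P\Big(\|\bar\beta-\beta^*\|_2^2\ge c\min\Big\{1,\,H\frac{Bk+B^3}{n}\Big\}\Big)\ge\frac14 .
$$

The proofs are in the Appendix. The main difficulty is that only about $nw$ nodes lie near the decision boundary, and they are selected by the same edges and features that form the design. We split the nodes into three blocks. To control the contribution of the edges from one block to another, we use the edges into a third block as fresh randomness. This replaces the selection, in convex order, by one that is independent of $(A,X)$ (Lemma C.3). No bound on the operator norm or the maximum degree of $A$ is needed.

**Remark 4.5 (The threshold).** For $B\le\sqrt{np}$ and $n\ge CBk$, the minimax squared error for the direction is of order $k/(Bn)$, separately for each feature law and each graph model. The sample size $Bk$ is necessary for Euclidean consistency. For $\sqrt{np}\le B\le(np)^{3/2}$ and $n\ge\Gamma Bk$, the worst case over models is $e^{\Theta(B/\sqrt{np})}k/(Bn)$. An exponential dependence on $B$ is therefore unavoidable in general, but its exponent is $B/\sqrt{np}$.

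**Remark 4.6 (Confidence).** The bound $\alpha_n$ vanishes when $p\to0$, $d\to\infty$ and $B=o(n)$. We do not claim that it is smaller than the failure probability in [7]. For constant $p$, which [7] excludes, the results hold at any prescribed confidence level because $\epsilon$ is arbitrary.

**Remark 4.7 (Unknown $B$).** Suppose that $B=\|\beta^*\|_2\ge1$ and $n\ge\Gamma B^4k$, with a large enough constant in $\Gamma$. Theorem 4.1 then locates $\|\beta^*\|_2$ within ten percent, using a tuning that does not involve $B$. Rounding $1.2\|\hat\beta_{\rm L}\|_2$ up to a power of $5/4$ gives one of at most two deterministic values, each of which is a valid input for Section 3. Theorems 4.2 and 4.3 then apply by a union bound.

## 5 Discussion

Graph aggregation has two effects in this model. It makes the observations dependent, which costs nothing in the rate. It also smooths the feature distribution down to the scale $(np)^{-1/2}$, so that arbitrary sub-Gaussian features behave like Gaussian ones until the signal is strong enough to resolve that scale.

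Several questions remain. Like the main theorem of [7], our results concern one domain, one layer, two classes and a graph independent of the features. The optimal tuning uses $s$. The constants in the upper and lower exponents differ. Finally, the Euclidean rate is matched for unbounded $B$ only under the conditions of Theorem 4.3, and we do not know whether the last term in that theorem is necessary.

## Appendix A. Notation Table

| Notation | Description |
|---|---|
| $\theta$ | direction of $\beta^*$, or a coordinate vector if $\beta^*=0$; note that $\lVert\theta\rVert_\sharp=1$ |
| $S_i,\ \eta_i$ | $Z_i^\top\theta$ and $Z_i^\top\beta^*$ |
| $\varsigma_i,\ y_i$ | the sign of $S_i$ (equal to $1$ at zero), and $2Y_i-1$ |
| $r$ | $\sqrt{k/(nw)}$ |
| $u=a\theta+v$ | decomposition of a vector with $v\perp\theta$ |
| $N(u)$ | $w\lvert a\rvert+\lVert v\rVert_2$, so that $\lVert u\rVert_2\le N(u)/w$ |
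| $\lVert\cdot\rVert_*$ | dual norm of $\lVert\cdot\rVert_\sharp$ |
| $g$ | score $\sum_i\{Y_i-\psi'(\eta_i)\}Z_i$ |
| $D_i(u)$ | $\psi(\eta_i+Z_i^\top u)-\psi(\eta_i)-\psi'(\eta_i)Z_i^\top u$ |
| $D(u)$ | $n^{-1}\sum_iD_i(u)$, the average Kullback–Leibler divergence |
| w.h.p. | outside an event of probability at most $\epsilon\alpha_n$ |

## Appendix B. Proofs of the Theorems

Each proof uses a bounded number of exceptional events, and we rescale $\epsilon$ without comment. We use
$$
L(\beta^*+u)-L(\beta^*)=D(u)-g^\top u/n,\qquad
\tfrac14e^{-|x|}\le\psi''(x)\le e^{-|x|},\qquad|\psi'''|\le\psi'',
$$
together with the following consequence of sparsity:
$$
\|\beta^*+z\|_1-\|\beta^*\|_1\ge\|z\|_1-2\sqrt s\|z\|_2.\tag{3}
$$
The next three lemmas assume Assumptions 1 and 2, $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le B$ and $r\le c$. They are proved in Appendix C.

**Lemma B.1 (Noise).**

*(a) W.h.p., $\|g\|_*\le C\sqrt{kn}$.*

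*(b) If $\|\beta^*\|_2\ge B/2$, then w.h.p. $|g^\top u|\le C\sqrt{knw}\,(w|a|+\|v\|_\sharp)$ for all $u$. Also, $|g^\top\theta|\le Cw\sqrt{nw}$ with probability at least $1-\epsilon$.*

*(c) If $\|\beta^*\|_2\ge B/2$ and $1\le b\le1/(2w)$, then w.h.p. $L(b\theta)\le C/b+C\sqrt w$.*

**Lemma B.2 (Margin).** *There are constants $C_0\ge1$ and $c_2>0$ with the following property. Fix $\omega\in[C_0w,1]$. W.h.p., for every $v\perp\theta$, at least $c_2n\omega$ nodes satisfy*
$$
\omega\le|S_i|\le2\omega,\qquad \varsigma_iZ_i^\top v\ge\|v\|_2-C\sqrt{k/(n\omega)}\,\|v\|_\sharp .
$$

**Lemma B.3 (Restricted strong convexity).** *Let $\Gamma_0=\exp\{C(1+B/\sqrt\Delta)\}$. W.h.p., every $u=a\theta+v$ with $\|v\|_\sharp\le cN(u)/r$ satisfies*
$$
D(u)\ge (w/\Gamma_0)\min\{N(u)^2,N(u)\}.
$$

The constant in $\Gamma$ is chosen last, so that $\Gamma$ exceeds a large multiple of $\Gamma_0^2$.

### B.1 Proof of Theorem 4.1

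We follow the scheme of [22] and prove the statement with $w^{-4},w^{-6}$ in place of $B^4,B^6$. This is stronger, since $1/w\le B$.

Let $u=\hat\beta_{\rm L}-\beta^*$. Lemma B.1(a) gives $|g^\top u|/n\le\frac\lambda2(\sqrt s\|u\|_2+\|u\|_1)$. By optimality and (3),
$$
D(u)+\tfrac\lambda2\|u\|_1\le\tfrac52\lambda\sqrt s\|u\|_2.\tag{4}
$$
Hence $\|v\|_\sharp\le\|u\|_\sharp+|a|\le6\|u\|_2\le6N(u)/w$. Lemma B.3 applies because $r^2/w^2\le s\lambda^2/w^4\le1/\Gamma$. Together with (4), it gives
$$
\min\{N(u),1\}\le\tfrac52\Gamma_0\lambda\sqrt s/w^2<1 .
$$
Thus $\|u\|_2\le\frac52\Gamma_0\lambda\sqrt s/w^3$. ∎

### B.2 Proof of Theorem 4.2

Suppose first that $1/w<B_0$. The previous proof gives $\|u\|_2^2+D(u)\le C\Gamma_0^2k/n$, and the direction error is at most $2\|u\|_2/\|\beta^*\|_2$. All the claims follow. From now on let $1/w\ge B_0$. The sample size condition makes $\Gamma_0r$ smaller than any prescribed constant.

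**Step 1: the pilot.** Write $\tilde\beta=a\theta+v$, so that $\|v\|_\sharp\le2b_0$. Apply Lemma B.2 to $-v$ with $\omega=1$. Since $n\ge Cb_0^2k$, at least $c_2n$ nodes satisfy
$$
\varsigma_iZ_i^\top\tilde\beta\le2a_+-\|v\|_2+1 .
$$
Suppose that $2a_+\le\|v\|_2$. The loss of node $i$ at $\beta$ is $\psi(-y_iZ_i^\top\beta)$. Each of these nodes has loss at least $\psi(-1)>1/4$ at $\tilde\beta$ if $y_i=\varsigma_i$, and loss at least $\log2$ at $b_0\theta$ otherwise. As $b_0\theta$ is feasible,
$$
2L(b_0\theta)\ge L(b_0\theta)+L(\tilde\beta)\ge c_2/4 .
$$
This contradicts Lemma B.1(c) once $b_0$, and then $B_0$, are large. Hence $2a>\|v\|_2$, so that
$$
\tilde\theta^\top\theta\ge1/\sqrt5,\qquad b^*:=\tilde\theta^\top\beta^*\in[B/5,B].
$$

**Step 2: near-optimality.** Some $t_0\in[1,1+5/n]$ makes $t_0\beta^*$ feasible in (2). The penalty is constant on rays, and $x^2\psi''(tx)\le C$ for $t\ge1$. By Lemma B.1(b) and $wB\le\Gamma_0$,
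$$
Q(t_0\beta^*)-Q(\beta^*)\le Cw^2rB/n+C/n^2\le C/n .
$$
Rescaling does not increase $Q$. Therefore both $\beta=\check\beta$ and $\beta=\hat\beta$ satisfy
$$
Q(\beta)\le Q(\beta^*)+C/n,\qquad \tilde\theta^\top\beta\in[B/10,2B].\tag{5}
$$

**Step 3: the error bound.** Let $\beta$ satisfy (5). Write $\beta=t(\beta^*+z)$ with $z\perp\tilde\theta$ and $t\in[1/10,10]$. Also write $u=\beta-\beta^*=a\theta+v$. Then $z=a'\theta+v/t$ for some $a'$, and $z\perp\tilde\theta$ gives $|a'|\le\sqrt5\|v\|_2/t$. By (3), the penalty at $\beta$ minus the penalty at $\beta^*$ is
$$
\frac\mu{b^*}\big(\|\beta^*+z\|_1-\|\beta^*\|_1\big)\ge\frac\mu{b^*}\Big(\frac{\|v\|_1}{10}-C\sqrt s\|v\|_2\Big).
$$
This bound does not involve the radial error $a$.

We have $\mu\sqrt s/b^*\in[C_\mu wr,5C_\mu wr]$, and Lemma B.1(b) gives $|g^\top u|/n\le Cwr\{N(u)+\|v\|_1/\sqrt s\}$. Take $C_\mu$ large and use $1/n\le wr^2$. Then (5) yields
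$$
D(u)+wr\|v\|_1/\sqrt s\le Cwr\{N(u)+r\}.\tag{6}
$$
If $N(u)>r$, then $\|v\|_\sharp\le CN(u)$, so Lemma B.3 applies and gives $\min\{N(u),1\}\le C\Gamma_0r<1$. Whether or not $N(u)>r$, we conclude from (6) that
$$
N(u)+\|v\|_\sharp\le C\Gamma_0r,\qquad D(u)\le C\Gamma_0k/n.\tag{7}
$$
In particular, $\|u\|_2\le C\Gamma_0rB\le B/8$. The tangent of the angle between $\beta$ and $\theta$ is $\|v\|_2/(\|\beta^*\|_2+a)\le C\Gamma_0r/B$. Since $r^2\le Bk/n$, the theorem follows. ∎

### B.3 Proof of Theorem 4.3

For $B<B_0$ the result follows from Theorem 4.2. Otherwise $w=1/B$ and $\Gamma_0\le C$. Put
$$
\bar x=p\Delta^{-1/2}\sum_jX_j,\qquad I=\{i:|S_i|\le2C_0w\},\qquad f(x)=x\psi''(x).
$$

**Lemma B.4 (Cross terms).** *In this setting, with probability at least $1-\epsilon$, every $v$ with $\|v\|_\sharp\le1$ satisfies*
$$
\sum_i|S_i|+\sum_i|(Z_i-\bar x)^\top v|\le Cn,\tag{8}
$$
$$
|I|+\Big|\sum_{i\in I}(Z_i-\bar x)^\top v\Big|\le Cnw,\tag{9}
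$$
$$
\Big|\sum_if(\eta_i)\Big|+\Big|\sum_if(\eta_i)(Z_i-\bar x)^\top v\Big|\le C(\sqrt{knw}+nw^2).\tag{10}
$$

Let $u=\hat\beta-\beta^*=a\theta+v$ and $\delta_i=Z_i^\top u$.

**Step 1: the common component.** For $i\in I$, inequality (16) below gives $D_i(u)\ge c\min(\delta_i^2,|\delta_i|)$. By (7), (9) and the Cauchy–Schwarz inequality,
$$
\sum_{i\in I}|\delta_i|\le C(\sqrt{knw}+k)\le Cnwr .
$$
Also $|aS_i|\le Cr$ on $I$, and $|I|\ge cnw$ by Lemma B.2. Sum the identity $\bar x^\top v=\delta_i-aS_i-(Z_i-\bar x)^\top v$ over $I$ and use (9). This gives $|\bar x^\top v|\le Cr$. Now (8) and (10) give
$$
\sum_i|\delta_i|\le CnB,\qquad\Big|\sum_if(\eta_i)Z_i^\top v\Big|\le C(k+nw^2r).\tag{11}
$$

**Step 2: the radial score equation.** Both $\check\beta$ and $\hat\beta$ lie within $B/8$ of $\beta^*$, so $\hat t\in[3/5,5/3]$ is an interior minimizer. Put $G_i(x)=\{\psi'(x)-\psi'(\eta_i)\}x$. Stationarity and Lemma B.1(b) give
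$$
\Big|\sum_iG_i(\eta_i+\delta_i)\Big|=|g^\top\hat\beta|\le C(\sqrt{nw}+k).\tag{12}
$$
We have $G_i(\eta_i)=0$ and $G_i'(\eta_i)=f(\eta_i)$. With $\ell=4\log(n/k)$,
$$
|G_i''(x)|\le(2+|x|)\psi''(x)\le(2+\ell)\psi''(x)+|x|e^{-|x|}\mathbf 1\{|x|>\ell\}.
$$
Taylor's formula with integral remainder therefore gives
$$
|G_i(\eta_i+\delta_i)-f(\eta_i)\delta_i|\le(2+\ell)D_i(u)+Ce^{-\ell/2}|\delta_i| .
$$
By (7), (11) and $Bk\le n$, these remainders sum to at most $Ck\ell$.

Finally, $\sum_if(\eta_i)\delta_i=a\sum_if(\eta_i)S_i+\sum_if(\eta_i)Z_i^\top v$. Every term $f(\eta_i)S_i$ is nonnegative, and Lemma B.2 with $\omega=C_0w$ gives $\sum_if(\eta_i)S_i\ge cnw^2$. By (11) and (12),
$$
|a|\le C\frac{\sqrt{nw}+k\ell+nw^2r}{nw^2}=C\Big(\sqrt{B^3/n}+B^2k\ell/n+r\Big).
$$
Combining this with $\|v\|_2\le Cr$ and $r^2=Bk/n$ proves the bound. The last assertion holds because $x/\log^2x$ is increasing for $x\ge e^2$. ∎

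### B.4 Proof of Theorem 4.4

Let $\beta_0=(B/2,0,\dots,0)^\top$ and $\eta_i=Z_i^\top\beta_0$. Define
$$
\mathcal I=\max_i\sup_{\|u\|_2=1}\mathbb E\big[e^{-|\eta_i|/2}\cosh(2Z_i^\top u)\big].
$$
The law of $(A,X)$ does not depend on the parameter, and $\psi''(x)\le e^{-|x|}$. Hence, for $\|u\|_2\le1$ and $t\in[0,1]$,
$$
\mathrm{KL}(\mathbb P_{\beta_0+u},\mathbb P_{\beta_0})\le Cn\mathcal I\|u\|_2^2,\qquad
\mathrm{KL}(\mathbb P_{(1+t)\beta_0},\mathbb P_{\beta_0})\le Cn\mathcal It^2 .
$$

**Step 1: $\mathcal I\le C/(BH)$.** Fix $i$ and split the indices $j$ into two sets, each with $\sum_jP_{ij}\ge c\Delta$. This writes $Z_i=Z'+Z''$ with independent summands. For unit $u$,
$$
\mathbb E\cosh(4Z'^\top u)\le\prod_j\{1+P_{ij}(e^{8\sigma^2/\Delta}-1)\}\le C,
$$
and the same bound holds for $Z''$ and $Z_i$.

By Taylor expansion, the characteristic function of $X_{j1}$ has modulus at most $1-ct^2$ for $|t|\le c$. The characteristic function of the first coordinate of $Z'$, or of $Z''$, is then bounded by $e^{-ct^2}$ for $|t|\le c\sqrt\Delta$. By Esseen's inequality (T2) in Appendix C, these coordinates put mass at most $Cw$ on any interval of length $w$.

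By convexity, $2\cosh(2Z_i^\top u)\le\cosh(4Z'^\top u)+\cosh(4Z''^\top u)$. In each term, condition on the half that appears and integrate over the other half. This gives
$$
\mathbb E\big[e^{-|\eta_i|/4}\cosh(2Z_i^\top u)\big]\le Cw,\tag{13}
$$
which settles case (a).

In case (b), let $X_{j1}=\zeta_j+1/(2\Delta)$, where $\zeta_j\in\{\pm1\}$ has mean $-1/(2\Delta)$. Let the other coordinates be independent uniform signs. Hoeffding's lemma gives $\sigma=1$, and every variance is at least $3/4$.

Outside an event of probability $Ce^{-c\Delta}$, the degree of node $i$ lies in $[\Delta/2,3\Delta/2]$. In that case
$$
\sum_jA_{ij}X_{j1}\in\mathbb Z+[1/4,3/4],\qquad\text{so}\qquad|\eta_i|\ge B/(8\sqrt\Delta).
$$
Use (13) on this event and the Cauchy–Schwarz inequality on its complement. We get $\mathcal I\le Cwe^{-B/(32\sqrt\Delta)}+Ce^{-c\Delta}$. Since $wB\le1+B/\sqrt\Delta$ and $B\le\Delta^{3/2}$, this is at most $CB^{-1}e^{-cB/\sqrt\Delta}$.

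**Step 2: testing.** There are $M\ge\max(2,e^{ck})$ unit vectors $u_1,\dots,u_M$ that vanish in the first coordinate, have at most $s-1$ nonzero entries, and are pairwise at distance at least $1/2$. This follows from the sparse Varshamov–Gilbert bound [24] if $d\ge Cs$, and from a volume bound otherwise.

Consider $\beta_0$ and the vectors $\beta_0+\varrho u_m$, where $\varrho^2=c\min\{1,BHk/n\}$. They lie in $\Theta(s,B)$ and are $\varrho/2$-separated. Their directions are $\varrho/(2B)$-separated. Their divergences from $\mathbb P_{\beta_0}$ are at most $(\log M)/100$. Under this divergence bound, [25, Theorem 2.5] states that any estimator errs by half the separation with probability at least $1/4$ under some hypothesis. This proves the direction bound and the Euclidean bound $c\min\{1,HBk/n\}$.

Next compare $\beta_0$ with $(1+t)\beta_0$, where $t^2=c\min\{1,BH/n\}$. By Pinsker's inequality their total variation distance is at most $1/2$. Any estimator therefore errs by $tB/4$ with probability at least $1/4$ under one of them. This gives the Euclidean bound $c\min\{1,HB^3/n\}$, and the larger of the two bounds proves the claim. ∎

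## Appendix C. Proof of Additional Lemmas

### C.1 Preliminaries

Besides the inequalities of Hoeffding, Bernstein and bounded differences [5], we use four published results.

**(T1) Matrix deviation** [18, 26]. Let $X$ have i.i.d. isotropic sub-Gaussian rows, and let $T$ be a symmetric set with Gaussian width $\gamma$ and radius $R$. With probability at least $1-2e^{-x^2}$, we have $\sup_{v\in T}|\|Xv\|_2-\sqrt n\|v\|_2|\le C(\gamma+xR)$. Here $C$ depends only on the sub-Gaussian constant.

**(T2) Esseen's inequality** [9]. If $\xi$ has characteristic function $\varphi$, then every interval of length $\omega$ has probability at most $C\max(\omega,1/T)\int_{-T}^T|\varphi|$, for every $T>0$.

**(T3) Normal approximation** [4]. Let $\xi_j\in\mathbb R^m$, with $m\le2$, be independent and centered, and let their sum have invertible covariance $\Sigma$. On convex sets, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_j\mathbb E\|\Sigma^{-1/2}\xi_j\|_2^3$.

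**(T4) Symmetrization and contraction** [17, Lemma 6.3 and Theorem 4.12]. Let $t_i(\cdot)$ be independent processes and let $\zeta_i$ be independent uniform signs. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\Phi\ge0$ be convex and nondecreasing. Then
$$
\mathbb E\Phi\Big(\sup\Big|\sum_i\{\phi(t_i)-\mathbb E\phi(t_i)\}\Big|\Big)\le\mathbb E\Phi\Big(4\sup\Big|\sum_i\zeta_it_i\Big|\Big).
$$

**Three blocks.** Let $\mathcal J_i=\{j\ne i:P_{ij}(1-P_{ij})\ge p/(2\rho)\}$. Assumption 2 gives $|\mathcal J_i|\ge n/(2\rho^2)$. For $n\ge C$, a random assignment and Hoeffding's inequality yield a partition $V_1,V_2,V_3$ of the nodes with $|\mathcal J_i\cap V|\ge cn$ for every $i$ and every block $V$. Fix such a partition. It depends only on $P$.

**The dual norm.** The norm $\|x\|_*$ is at most twice the Euclidean norm of the $s$ largest entries of $x$. The $s$-sparse unit vectors have a $1/2$-net, support by support, of size at most $\binom ds5^s\le e^{3k}$ (see [11]). A union bound shows that for every fixed $h\in\mathbb R^n$,
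$$
\mathbb P\big(\|X^\top h\|_*^2>yk\|h\|_2^2\big)\le e^{-cyk}\quad(y\ge C),\qquad
\mathbb E\|X^\top h\|_*\le C\sqrt k\|h\|_2.\tag{14}
$$

**The feature event.** Call a unit vector $z$ *regular* if $\|z\|_\sharp\le2c_0\sqrt{n/k}$, where $c_0$ is a small constant. Since $r\le c$, we may assume $c_0\sqrt{n/k}\ge1$. Let $\mathcal E$ be the event that the following hold.

- (F1) For all $v$, $\|Xv\|_2^2\le C(n\|v\|_2^2+k\|v\|_\sharp^2)$.
- (F2) For every regular $z$, every $i$ and every block $V$, at least $c_1n$ indices $j\in\mathcal J_i\cap V$ have $|X_j^\top z|\ge c_1$.

The unit ball of $\|\cdot\|_\sharp$ has Gaussian width at most $C\sqrt k$. After whitening, (T1) gives (F1) outside probability $\epsilon e^{-k}$.

For (F2), the Paley–Zygmund inequality gives $\mathbb P(|X_j^\top z|\ge2c')\ge c'$ for all unit $z$ and some $c'>0$. Let $\phi(x)=\min\{(|x|-c')_+,c'\}$. The sum $\sum_{j\in\mathcal J_i\cap V}\phi(X_j^\top z)$ has mean at least $cn$. By (T4) and (14), its expected maximal deviation over regular $z$ is at most $Cc_0n$. For small $c_0$, bounded differences and a union bound give (F2) outside probability $3ne^{-cn}$.

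Hence $\mathcal E$ holds w.h.p. By (F1), there is also a constant $K$ such that, for each regular $z$, at most $c_1n/4$ indices have $|X_j^\top z|>K$.

**Tail notation.** For a nonnegative variable $\Xi$, write $\Xi\preceq m$ if
$$
\mathbb P(\mathcal E,\ \Xi>ym)\le C\alpha_n/y^2\quad\text{for all }y\ge C.
$$
By integration and Markov's inequality, this is equivalent to $\mathbb E[\mathbf 1_{\mathcal E}(\Xi/m-y)_+]\le C\alpha_n/y$ for all $y\ge C$. The relation is therefore preserved by sums of boundedly many terms and by comparisons of expectations of convex nondecreasing functions. It implies $\Xi\le Cm$ w.h.p.

**Conditioning.** For distinct blocks $V,V''$, let $\mathcal G=\mathcal G(V,V'')$ be generated by $X$ and by all the independent edge variables other than $A_{ij}$, $(i,j)\in V\times V''$. For $i\in V$, write
$$
Z_i=O_i+U_i,\qquad O_i=\mathbb E[Z_i\mid\mathcal G],\qquad U_i=\Delta^{-1/2}\sum_{j\in V''}(A_{ij}-P_{ij})X_j .
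$$
Given $\mathcal G$, the vectors $U_i$, $i\in V$, are independent. This holds for both directed and undirected graphs.

**Lemma C.1 (One row).** *On $\mathcal E$, the following hold conditionally on $\mathcal G$ for each $i\in V$.*

*(a) For regular $z$, we have $\mathbb E(U_i^\top z)^2\le C$, and $|\mathbb Ee^{\mathrm itU_i^\top z}|\le e^{-ct^2}$ for $|t|\le c\sqrt\Delta$.*

*(b) For $\omega\in[w,1]$ and $M\ge1$, we have $\mathbb Ee^{-|S_i|/(M\omega)}\le CM\omega$.*

*(c) For each constant $\tau$ there are $C_0,C,c$ with the following property. Let $\omega\in[C_0w,1]$, $|o|\le\tau$, $\varsigma\in\{\pm1\}$ and $\kappa\ge C\sqrt{k/(n\omega)}$. Then every $v\perp\theta$ with $\|v\|_\sharp\le1$ satisfies*
$$
\mathbb P\big(\varsigma(o+U_i^\top\theta)\in[\omega,2\omega],\ \varsigma U_i^\top v\ge\|v\|_2-\kappa\big)\ge c\omega .
$$

*Proof.* (a) For any $v$ we have $\mathbb E(U_i^\top v)^2\le\rho\|Xv\|_2^2/n$, so (F1) gives the first claim. At least $c_1n/2$ indices $j\in\mathcal J_i\cap V''$ have $c_1\le|X_j^\top z|\le K$. Since
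$$
|1-P+Pe^{\mathrm ix}|^2=1-2P(1-P)(1-\cos x),
$$
each of them contributes a factor at most $e^{-cpt^2/\Delta}$ when $|t|\le\sqrt\Delta/K$.

(b) By (a) and (T2), $S_i$ falls in any interval of length $\omega$ with probability at most $C\omega$. Sum over a partition of the line into such intervals.

(c) Suppose first that $\|v\|_2\ge c_0^{-1}\sqrt{k/n}$, and put $\bar v=v/\|v\|_2$. Every unit vector in the span of $\theta$ and $\bar v$ is regular. Let
$$
J=\{j\in V'':|X_j^\top\theta|\le K,\ |X_j^\top\bar v|\le K\}.
$$
Split $(U_i^\top\theta,U_i^\top\bar v)$ into the independent sums over $J$ and over $V''\setminus J$. By Chebyshev's inequality, the second sum lies in a fixed bounded set with probability at least $1/2$.

By (F1), (F2) and the choice of $K$, the covariance of the first sum has eigenvalues in $[c,C]$. Its summands have total third moment at most $C/\sqrt\Delta$. By (T3), it falls in any $\omega\times1$ rectangle at bounded distance from the origin with probability at least $c\omega-C/\sqrt\Delta$. This is at least $c\omega/2$ when $C_0$ is large. Choose the rectangle that forces $\varsigma(o+U_i^\top\theta)\in[\omega,2\omega]$ and $\varsigma U_i^\top\bar v\in[1,2]$.

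Now suppose that $\|v\|_2<c_0^{-1}\sqrt{k/n}$, so that $\|v\|_2\le\kappa/2$. The one-dimensional version of the same argument gives probability at least $c\omega$ for the condition on $U_i^\top\theta$. By (F1),
$$
\mathbb P(|U_i^\top v|>\kappa/2)\le Ck/(n\kappa^2)\le c\omega/2 .
$$
Subtracting the two probabilities finishes the proof. ∎

**Lemma C.2 (A quadratic form).** *Let $\omega\in[w,1]$. Let $\xi_1,\dots,\xi_n$ be independent, centered and independent of $A$, with $\mathbb E\xi_i^2+\mathbb E\xi_i^4\le C\omega$. Then $\|A^\top\xi\|_2^2/\Delta$ and $\|A\xi\|_2^2/\Delta$ have mean at most $Cn\omega$ and variance at most $C\alpha_n(n\omega)^2$.*

*Proof.* Let $G=AA^\top/\Delta$; the other case is identical. Since $\Delta\ge1$, we have $\mathbb EG_{ii}^2\le C$. For $i\ne i'$,
$$
\Delta G_{ii'}\le A_{ii'}+A_{i'i}+\sum_{j\ne i,i'}A_{ij}A_{i'j},
$$
and the last sum has independent Bernoulli terms of mean at most $\rho^2p^2$. Hence $\mathbb EG_{ii'}^2\le C(1/n+p^2)$.

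The conditional mean $\sum_iG_{ii}\mathbb E\xi_i^2$ is linear in the edge variables. It has mean at most $Cn\omega$ and variance at most $Cn\omega^2$. The expected conditional variance is at most
$$
C\omega\sum_i\mathbb EG_{ii}^2+C\omega^2\sum_{i\ne i'}\mathbb EG_{ii'}^2\le C(n\omega+n^2\omega^2p^2).
$$
Finally, $1/(n\omega)\le B/n$. ∎

### C.2 Decoupling

Let $e_i=F(S_i,\zeta_i)$, where $|F|\le1$ and the $\zeta_i$ are i.i.d. and independent of $(A,X)$. Call $(e_i)$ *localized at scale* $\omega\in[w,1]$ if $\omega=1$, or if $\mathbb E|F(x,\zeta_1)|\le Ce^{-|x|/(C\omega)}$ for all $x$. By Lemma C.1(b), we then have $\mathbb E[|e_i|\mid\mathcal G]\le q:=\min(1,C\omega)$ on $\mathcal E$.

**Lemma C.3.** *Let $(e_i)$ be localized at scale $\omega$.*

*(a) Let $m_i=\mathbb E[e_i\mid\mathcal G]$, and let $W_i$ be $\mathcal G$-measurable vectors. Let $\xi_i$ be i.i.d. and independent of $(A,X)$, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Then every convex $\Phi\ge0$ satisfies*
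$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Phi\Big(\sum_{i\in V}(e_i-m_i)W_i\Big)\Big]\le\mathbb E\Phi\Big(2\sum_{i\in V}\xi_iW_i\Big).
$$

*(b) If $\mathbb EF(x,\zeta_1)=0$ for all $x$, then every block $V$ satisfies*
$$
\Big\|\sum_{i\in V}e_iZ_i\Big\|_*+\Big|\sum_{i\in V}e_i\Big|\preceq\sqrt{kn\omega}.
$$

*Proof.* (a) Condition on $\mathcal G$. The variables $x_i=(e_i-m_i)/2$ are independent and centered, lie in $[-1,1]$, and satisfy $\mathbb E(x_i)_+=\mathbb E(x_i)_-\le q/2$. Any convex $\phi$ satisfies, on $[-1,1]$,
$$
\phi(x)\le\phi(0)+x_+\{\phi(1)-\phi(0)\}+x_-\{\phi(-1)-\phi(0)\}.
$$
Since $\phi(1)+\phi(-1)\ge2\phi(0)$, it follows that $\mathbb E\phi(x_i)\le\mathbb E\phi(\xi_i)$. Replace the $x_i$ by the $\xi_i$ one at a time.

(b) Write $Z_i=\sum_{V'}Z_i(V')$, where $Z_i(V')=\Delta^{-1/2}\sum_{j\in V'}A_{ij}X_j$ and $V'$ runs over the blocks. Fix $V'$ and choose a block $V''$ different from both $V$ and $V'$. Then $Z_i(V')$ is $\mathcal G(V,V'')$-measurable, and $m_i=0$.

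By (a), it suffices to bound $\sum_{i\in V}\xi_iZ_i(V')=X^\top h$, where
$$
h_j=\mathbf 1\{j\in V'\}\,\Delta^{-1/2}\sum_{i\in V}\xi_iA_{ij}.
$$
This vector is independent of $X$. By Lemma C.2 and (14), for $y\ge C$,
$$
\mathbb P\big(\|X^\top h\|_*>y\sqrt{kn\omega}\big)\le\mathbb P(\|h\|_2^2>yn\omega)+e^{-cyk}\le C\alpha_n/y^2 .
$$
For the scalar sum, apply Bernstein's inequality given $\mathcal G$. Since $n\omega\ge k$, the tail at $y\sqrt{kn\omega}$ is at most $2e^{-cyk}$. ∎

### C.3 Proof of Lemma B.1

Realize the labels as $Y_i=\mathbf 1\{\zeta_i\le\psi'(\eta_i)\}$ with uniform $\zeta_i$, and let $e_i=Y_i-\psi'(\eta_i)$. Lemma C.3(b) with $\omega=1$ gives (a).

If $\|\beta^*\|_2\ge B/2$, then $\mathbb E[|e_i|\mid A,X]=2\psi''(\eta_i)\le2e^{-|S_i|/(2w)}$. Thus $(e_i)$ is localized at scale $w$, and $\|g\|_*\preceq\sqrt{knw}$. Within a block and given $\mathcal G$, the variables $e_iS_i/w$ are independent and centered. By Lemma C.1(b), their $l$-th absolute moments are at most $C4^l\,l!\,w$ on $\mathcal E$. Bernstein's inequality gives $|g^\top\theta|/w\preceq\sqrt{knw}$, and Chebyshev's inequality gives the last claim of (b).

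For (c), the loss of node $i$ at $b\theta$ is at most $e^{-b|S_i|}+b|S_i|\mathbf 1\{y_i\ne\varsigma_i\}$. Moreover, $\mathbb P(y_i\ne\varsigma_i\mid A,X)\le e^{-|\eta_i|}\le e^{-b|S_i|}$. The first two moments of this loss given $(A,X)$ are therefore at most $Ce^{-b|S_i|/2}$. Given $\mathcal G$, they are at most $C/b$ on $\mathcal E$. By Chebyshev's inequality in each block, $L(b\theta)\le C/b+y\sqrt w$ on $\mathcal E$, outside probability $C/(y^2nw)\le C\alpha_n/y^2$. ∎

### C.4 Proof of Lemma B.2

Take $\mathcal G=\mathcal G(V_1,V_2)$.

**Offsets.** Lemma C.2 with $\xi=X\theta$ gives $\sum_iS_i^2\preceq n$. By Jensen's inequality, $\sum_{i\in V_1}(O_i^\top\theta)^2\preceq n$. Hence there is a constant $\tau$ such that w.h.p. at least half of the nodes of $V_1$ have $|O_i^\top\theta|\le\tau$. Call these nodes *good*. The set of good nodes is $\mathcal G$-measurable.

**Uniform deviation.** Let $\chi_i$ indicate that $S_i$ lies in a fixed subset of $[-C\omega,C\omega]$. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put
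$$
T(v,x)=\sum_{i\in V_1}\chi_i\,\phi(\varsigma_iZ_i^\top v-x).
$$
Apply (T4) given $\mathcal G$, with $t_i=\chi_i(\varsigma_iZ_i^\top v-x)$. Then apply Lemma C.3(b) to $e_i=\zeta_i\chi_i\varsigma_i$ and to $e_i=\zeta_i\chi_i$. For each fixed $R>0$, this gives
$$
\sup_{\|v\|_\sharp\le R,\ |x|\le2R}\big|T(v,x)-\mathbb E[T(v,x)\mid\mathcal G]\big|\preceq R\sqrt{kn\omega}.\tag{15}
$$

**Counting.** By homogeneity, we may assume $\|v\|_\sharp\le1$. Take
$$
\chi_i=\mathbf 1\{\omega\le|S_i|\le2\omega\},\qquad\phi(t)=\min(t_+,\kappa),\qquad x=\|v\|_2-2\kappa,
$$
where $\kappa=C'\sqrt{k/(n\omega)}\le1$.

For a good node, apply Lemma C.1(c) with $o=O_i^\top\theta$ and with $\varsigma$ equal to the sign of $O_i^\top v$. With conditional probability at least $c\omega$, we get $\chi_i=1$, $\varsigma_i=\varsigma$ and $\varsigma_iZ_i^\top v\ge\|v\|_2-\kappa$. This holds however large $|O_i^\top v|$ is.

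Therefore $\mathbb E[T(v,x)\mid\mathcal G]\ge cn\omega\kappa$. For large $C'$, (15) gives $T(v,x)\ge cn\omega\kappa/2$ for all $v$ simultaneously. Each summand is at most $\kappa$, so at least $cn\omega/2$ summands are positive. These nodes have $\chi_i=1$ and $\varsigma_iZ_i^\top v>\|v\|_2-2\kappa$. ∎

### C.5 Proof of Lemma B.3

Integrating $\psi''(\eta_i+x)\ge e^{-|\eta_i|-|x|}/4$ twice gives, with $\delta_i=Z_i^\top u$,
$$
D_i(u)\ge\tfrac14e^{-|\eta_i|}\big(e^{-|\delta_i|}+|\delta_i|-1\big)\ge\tfrac1{12}e^{-|\eta_i|}\min(\delta_i^2,|\delta_i|).\tag{16}
$$
Since $Bw\le1+B/\sqrt\Delta$, it suffices to find $cnw$ nodes with $|S_i|\le Cw$ and $|\delta_i|\ge cN(u)$.

Suppose that $C_0w\le1$. Replacing $u$ by $-u$ if necessary, assume $a\ge0$. The nodes supplied by Lemma B.2 with $\omega=C_0w$ satisfy
$$
\varsigma_i\delta_i\ge wa+\|v\|_2-Cr\|v\|_\sharp\ge N(u)/2 .
$$

Suppose instead that $C_0w>1$, and let $z=u/\|u\|_2$. Since $N(u)\le\sqrt2\|u\|_2$, we have $\|z\|_\sharp\le R:=c'\sqrt{n/k}$. Here $c'$ can be made as small as we wish through the constants in the hypotheses. In particular, $z$ is regular.

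By Lemma C.1(a) and $\Delta\ge1$, the characteristic function of $U_i^\top z$ has modulus at most $1-c$ at some fixed $t\in(0,1]$. If $\mathbb P(|U_i^\top z-x|\le2c_3)\ge1-2c_3$ for some $x$, that modulus would be at least $1-6c_3$. Hence, for small $c_3$,
$$
\mathbb P(|Z_i^\top z|>2c_3\mid\mathcal G)\ge2c_3 .
$$
For a good node, Chebyshev's inequality gives $\mathbb P(|S_i|>C\mid\mathcal G)\le c_3$.

Now use (15) with $\omega=1$, $\chi_i=\mathbf 1\{|S_i|\le C\}$ and $\phi(t)=\min\{(|t|-c_3)_+,c_3\}$. Uniformly in $z$, it gives $T(z,0)\ge cn-Cc'n\ge cn/2$. So at least $cn$ nodes have $|S_i|\le C\le CC_0w$ and $|\delta_i|\ge c_3\|u\|_2\ge cN(u)$. ∎

### C.6 Proof of Lemma B.4

Write $Z_i-\bar x=\sum_{V'}\tilde Z_i(V')$, where $\tilde Z_i(V')=\Delta^{-1/2}\sum_{j\in V'}(A_{ij}-p)X_j$. We first show that
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\|v\|_\sharp\le1}\sum_i|\tilde Z_i(V')^\top v|\Big]\le Cn.\tag{17}
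$$
Split $\tilde Z_i(V')$ into its parts with $j<i$, $j>i$ and $j=i$. The diagonal part contributes at most $\|Xv\|_1\le Cn$, by (F1).

In each of the other two parts, the rows are independent and centered given $X$. By (F1), each absolute value has conditional mean at most $C$. By (T4), the expected maximal deviation is at most $4\mathbb E\|X^\top h\|_*$, for a vector $h$ independent of $X$ with $\mathbb E\|h\|_2^2\le Cn$. By (14), this is at most $C\sqrt{kn}\le Cn$, which proves (17). Since $\mathbb ES_i^2\le C$, Markov's inequality gives (8).

Next let $(e_i)$ be localized at scale $w$. Suppose that $|\mathbb E[e_i\mid\mathcal G(V,V'')]|\le m$ on $\mathcal E$, for all distinct blocks $V,V''$ and all $i\in V$. For each pair $V,V'$, choose $V''$ different from both, and split $e_i=(e_i-m_i)+m_i$.

Apply Lemma C.3(a) to the centered part, with $W_i=\tilde Z_i(V')$. The resulting sum is $X^\top h$, with $h$ independent of $X$ and $\mathbb E\|h\|_2^2\le Cnw$, so (14) applies. The part involving $m_i$ is bounded by (17). The scalar sum $\sum_ie_i$ is bounded through its conditional mean and variance in each block. Altogether,
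$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\{\Big|\sum_ie_i\Big|+\Big\|\sum_ie_i(Z_i-\bar x)\Big\|_*\Big\}\Big]\le C(\sqrt{knw}+nm).\tag{18}
$$

For $e_i=\mathbf 1\{i\in I\}$, Lemma C.1(b) allows $m=Cw$. Markov's inequality then gives (9).

Finally, take $e_i=f(\eta_i)$, which is localized at scale $w$. The Fourier transform of $\psi''$ is $\pi t/\sinh(\pi t)$. Up to a unimodular factor, $\hat f$ is its derivative, so $|\hat f(t)|\le C|t|e^{-|t|}$. Fourier inversion and Lemma C.1(a) give
$$
|\mathbb E[f(\eta_i)\mid\mathcal G]|\le C\int|t|e^{-cB^2t^2}\,dt+C\int_{|t|>c\sqrt\Delta/B}|t|e^{-|t|}\,dt\le\frac C{B^2}+Ce^{-c\sqrt\Delta/B}.
$$
The condition $B\log B\le c\sqrt\Delta$ makes this at most $Cw^2$. So (18) holds with $m=Cw^2$, and Markov's inequality gives (10). ∎
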